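# Computing b-transforms and b-convex envelopes in quasi-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Numerical methods for problems with a $b$-convexity constraint repeatedly compute maxima of the form $u(x)=\max_{j\le m}\{b(x,y_j)-p_j\}$. We work on the unit cube in any fixed dimension $d$, with $b$ semiconvex and locally twisted in each variable, for instance $C^2$ with an invertible mixed Hessian. For arbitrary points $y_j$ and prices $p_j$, we show that after $O((m+\varepsilon^{-d/2})\log\frac1\varepsilon)$ operations, both $u$ and the $b$-convex envelope of the prices can be evaluated anywhere, with error $\varepsilon$, in $O(\log\frac1\varepsilon)$ operations. For $m\ge\varepsilon^{-d/2}$ products and $m$ evaluation points, the total cost is optimal among algebraic computation trees. As a consequence, the $N^2$ constraints of the discretized principal-agent problem can be checked, with tolerance $N^{-2/d}$, in time $O(N\log N)$. Between two well-spread sets of $N$ points, the $b$-transform is computed exactly in time $O(N\log N)$. No separability or curvature condition on $b$ is needed. The result also improves the best bound we know for the scalar product, and gives $\varepsilon$-kernels of $n$ points in time $O(n\log\frac1\varepsilon)$.

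**Keywords:** $b$-convexity constraint, $b$-transform, convex envelopes, principal-agent problem, fast Legendre transform, approximate subdifferentials.

**Mathematics subject classification:** 49M25, 52A41, 65Y20, 68U05.

## 1 Introduction

Functions of the form
$$u(x)=\max_{j=1,\dots,m}\{b(x,y_j)-p_j\}\tag{1.1}$$
appear as indirect utilities in the principal-agent problem [23], [14] and as potentials in optimal transport [16]. Requiring a function known at $N$ points to be of this form produces $N^2$ constraints. Carlier and Dupuis [10] treated these constraints by Dykstra's algorithm, under the convexity condition of Figalli, Kim and McCann [14], and applied their method to $b$-convex envelopes. They identified the number of constraints as its main drawback. They could reduce this number in dimension one, and for the scalar product on a regular grid, where efficient planar methods are due to Mirebeau [21]. The difficulty is present before any optimization takes place: evaluating (1.1) at $N$ points when $m=N$, or merely testing the constraints, takes $N^2$ operations if done directly.

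Fast algorithms are known in special situations. In dimension one, maximizers are monotone, which leads to the fast Legendre transforms of Brenier [8], Corrias [12] and Lucet [20] and to the matrix searching algorithm of [3]. These extend to product grids when $b$ is a sum of functions of one coordinate of $x$ and the same coordinate of $y$. This is the setting of the fast transform used by Jacobs and Léger [16].

For scattered points and $b(x,y)=x\cdot y$, approximating (1.1) is a classical problem of computational geometry. Arya, da Fonseca and Mount [6] solve it with error $\varepsilon$ after $O(m\log\frac1\varepsilon+\varepsilon^{-d/2-\alpha})$ operations, for any $\alpha>0$, and Chan [11] independently obtained comparable bounds. For nonlinear functions, Abdelkader, Arya, da Fonseca and Mount [1] proved that data structures of size $O(\varepsilon^{-d/2})$ exist, and left their efficient construction open. We know of no published quasi-linear algorithm for a general $b$ when $d\geq 2$, even on a regular grid.

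We give such an algorithm on cubes of fixed dimension, when $b$ is semiconvex and locally twisted in each variable. It builds a data structure in $O((m+\varepsilon^{-d/2})\log\frac1\varepsilon)$ operations. The structure evaluates (1.1), as well as the associated envelope, with error $\varepsilon$ in logarithmic time. Nothing is assumed on the $y_j$ or the $p_j$. This matters in the principal-agent problem, where the $y_j$ are unknowns and bunching makes them concentrate on lower-dimensional sets.

With $\varepsilon=N^{-2/d}$, the square of the meshsize, the cost is $O(N\log N)$. If both the $x_i$ and the $y_j$ are well spread, the result can be made exact at the same cost. We also prove three lower bounds. The logarithm is necessary for algebraic computation trees. When $b$ is accessible only through evaluations, the twist condition cannot be dropped, and exactness at this cost is impossible for arbitrary points if $d\ge2$.

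Several ingredients come from earlier work. Our cells are functional versions of Macbeath regions, and arranging such regions in a hierarchy is the idea of [5], [6]. Convexifying nonlinear functions in order to use these regions is the idea of [1]. Our counting estimate is related to the volume-sensitive bounds of [4], and its proof uses the gradient of a logarithmic Laplace transform, as in Gromov [15] and Klartag [17]. Factorizing a kernel on pairs of small cubes is reminiscent of butterfly algorithms [9]. What is new is the simultaneous construction of two hierarchies, for $u$ and for its transform. Each one is used to reduce the error of the other, and an integral inequality shows that they need to exchange only a linear amount of information.

Our constants are large and grow quickly with $d$, and we have not implemented the algorithm. We also do not bound the number of iterations of Dykstra's method: what becomes quasi-linear is the search for violated constraints, and the whole of the envelope computation.

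The paper is organized as follows. Section 2 recalls where (1.1) comes from, and section 3 states the main results. Section 4 is devoted to approximate subdifferentials, which are used in section 5 to build adapted meshes. The algorithm is analyzed in section 6. Section 7 contains applications and section 8 the lower bounds.

## 2 Motivations

### 2.1 Incentive-compatibility constraints

An agent of type $x\in X$ who buys the product $y\in Y$ at price $p$ gets the utility $b(x,y)-p$. Faced with a menu $(y_j,p_j)_{j\le m}$, she obtains (1.1). In the discretization of [10], each type $x_i$ receives a product $y_i$ and a utility $u_i$, subject to
$$e_{ij}:=b(x_i,y_j)-b(x_j,y_j)-u_i+u_j\le0,\qquad \forall (i,j)\in\{1,\dots,N\}^2.\tag{2.1}$$
Setting $p_j:=b(x_j,y_j)-u_j$, we have $\max_je_{ij}=u(x_i)-u_i$. Finding the worst constraint of each type thus amounts to evaluating (1.1).

### 2.2 Envelopes

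A function on $X$ is *$b$-convex* if it is a supremum of functions $b(\cdot,y)-p$ with $y\in Y$. The same terminology is used on $Y$, with the variables exchanged. Given (1.1), set
$$v(y):=\max_{x\in X}\{b(x,y)-u(x)\}.\tag{2.2}$$
The function $b(x,\cdot)-a$ lies below all the points $(y_j,p_j)$ exactly when $a\ge u(x)$. Hence $v$ is the largest $b$-convex function on $Y$ with $v(y_j)\le p_j$ for all $j$, that is, the *$b$-convex envelope* of the prices. Note that the maximum in (2.2) is over all of $X$.

We define the slack functions
$$S(x,y):=u(x)+v(y)-b(x,y)\ge0,\qquad s_j(x):=u(x)-b(x,y_j)+p_j.$$
Then $s_j-S(\cdot,y_j)$ is the nonnegative constant $p_j-v(y_j)$. In particular $u(x)=\max_{y\in Y}\{b(x,y)-v(y)\}$, so $u$ and $v$ play symmetric roles.

## 3 Assumptions and main results

From now on $X=Y=[0,1]^d$; other boxes are reduced to this case by rescaling. We assume that, for some $\Lambda\ge1$:

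**(H1)** $b\in C^1(X\times Y)$, $|\partial_xb|\le\Lambda$, $|\partial_yb|\le\Lambda$, and the functions $b(\cdot,y)+\frac\Lambda2|\cdot|^2$ and $b(x,\cdot)+\frac\Lambda2|\cdot|^2$ are convex for all $x$, $y$.

**(H2)** For every $x$, the map $y\mapsto\partial_xb(x,y)$ is $\Lambda$-Lipschitz and
$$|\partial_xb(x,y)-\partial_xb(x,y')|\ge\Lambda^{-1}|y-y'|\quad\text{whenever }|y-y'|\le\Lambda^{-1}.$$
The same holds with $x$ and $y$ exchanged.

These are quantitative, symmetric forms of the semiconvexity and twist assumptions of [10], with the twist required only locally. They hold for every $b\in C^2(X\times Y)$ with $\det D^2_{xy}b\ne0$. They also hold, on bounded boxes, for the class $b=x\cdot y+f(x)g(y)$ of [10], after adding a constant to $f$ to make it nonnegative. The condition of [14] is not assumed. From **(H2)** we get
$$|b(x,y)-b(x,y')-b(x',y)+b(x',y')|\le\Lambda|x-x'||y-y'|.\tag{3.1}$$

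We count arithmetic operations and comparisons on real numbers, memory accesses, and evaluations of $b$ or its gradient at a point. The integer part is not an elementary operation. Unless stated otherwise, constants depend only on $d$ and $\Lambda$.

**Theorem 3.1.** *Assume **(H1)** and **(H2)**. Let $(y_j,p_j)_{j\le m}$ be any family in $Y\times\mathbb R$, define $u$ and $v$ by (1.1) and (2.2), and let $\varepsilon\in(0,\frac12]$. A deterministic algorithm builds, in*
$$O\Big(\big(m+\varepsilon^{-d/2}\big)\log\frac1\varepsilon\Big)$$
*operations, a data structure of size $O(\varepsilon^{-d/2})$ which performs each of the following tasks in $O(\log\frac1\varepsilon)$ operations:*

1. *given $x\in X$, return an index $j$ with $b(x,y_j)-p_j\ge u(x)-\varepsilon$, taken from a fixed set of $O(\varepsilon^{-d/2})$ indices;*
2. *given $y\in Y$, return $v(y)$ with error at most $\varepsilon$.*

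**Theorem 3.2.** *Assume **(H1)** and **(H2)**. Let $x_1,\dots,x_N\in X$ and $y_1,\dots,y_N\in Y$, with $N\geq 2$, and set $h:=N^{-1/d}$. Assume that every cube of side $h$ contains at most $\kappa$ of the $x_i$ and at most $\kappa$ of the $y_j$. Then, for any prices, the exact values $u(x_1),\dots,u(x_N)$ and all the pairs $(i,j)$ with $s_j(x_i)\le h^2$ can be computed in $O(N\log N)$ operations. There are $O(N)$ such pairs. Here the constants also depend on $\kappa$.*

Both theorems are proved in section 6.

## 4 Properties of approximate subdifferentials

### 4.1 Local norms

Let $w:\mathbb R^d\to\mathbb R$ be convex and Lipschitz. Its conjugate $w^*$ has a bounded domain $G$. For $\varepsilon>0$, set
$$\sigma(x,q):=w(x)+w^*(q)-x\cdot q\geq 0,\qquad D_\varepsilon(x):=\{q:\ \sigma(x,q)\le\varepsilon\}.$$
The compact convex set $D_\varepsilon(x)$ is the $\varepsilon$-subdifferential of $w$ at $x$. Its width defines a seminorm
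$$\|z\|_{x,\varepsilon}:=\frac1\varepsilon\max_{q,q'\in D_\varepsilon(x)}(q-q')\cdot z.$$

**Lemma 4.1.** *Let $x,z\in\mathbb R^d$, $q_0\in\partial w(x)$ and $t:=\|z\|_{x,\varepsilon}$.*

1. *For $K\ge1$, $\|\cdot\|_{x,K\varepsilon}\le\|\cdot\|_{x,\varepsilon}\le K\|\cdot\|_{x,K\varepsilon}$.*
2. *If $t\le1$, then $0\le w(x+z)-w(x)-q_0\cdot z\le t\varepsilon$, and for every $q\in G$,*
$$|\sigma(x+z,q)-\sigma(x,q)|\le2t\max(\sigma(x,q),\varepsilon).$$
3. *If $t\le\frac14$, then $\frac12\|\cdot\|_{x,\varepsilon}\le\|\cdot\|_{x+z,\varepsilon}\le2\|\cdot\|_{x,\varepsilon}$.*
4. *$t\varepsilon\le w(x+z)+w(x-z)-2w(x)+2\varepsilon$.*

*Proof.* Since $\sigma(x,\cdot)$ is convex and vanishes at $q_0$,
$$D_\varepsilon(x)\subset D_{K\varepsilon}(x)\subset q_0+K(D_\varepsilon(x)-q_0).$$
This gives 1, and also
$$|(q-q_0)\cdot z|\le t\max(\sigma(x,q),\varepsilon),\qquad\forall q\in G.\tag{4.1}$$
If $t\le1$, the identity $w=w^{**}$ and (4.1) yield
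$$w(x+z)-w(x)-q_0\cdot z=\sup_{q\in G}\{(q-q_0)\cdot z-\sigma(x,q)\}\in[0,t\varepsilon].$$
The difference $\sigma(x+z,q)-\sigma(x,q)$ equals this quantity minus $(q-q_0)\cdot z$, so 2 follows from (4.1).

When $t\le\frac14$, statement 2 gives $D_\varepsilon(x)\subset D_{2\varepsilon}(x+z)$ and $D_\varepsilon(x+z)\subset D_{2\varepsilon}(x)$. Together with 1, this proves 3.

For 4, add the inequalities $w(x+z)\ge w(x)+q\cdot z-\varepsilon$ and $w(x-z)\ge w(x)-q'\cdot z-\varepsilon$, which hold for $q,q'\in D_\varepsilon(x)$. □

### 4.2 An integral inequality

All our complexity bounds come from the next estimate, where $|\cdot|$ denotes the Lebesgue measure of a set.

**Lemma 4.2.** *For every $\varepsilon>0$,*
$$\int_{\mathbb R^d}|D_\varepsilon(x)|^2\,\mathrm dx\le e^2(2\pi e\,\varepsilon)^d\,|G|.$$

*Proof.* We may assume $|G|>0$. Define
$$Z(x):=\int_Ge^{-\sigma(x,q)/\varepsilon}\mathrm dq\ge e^{-1}|D_\varepsilon(x)|,\qquad\Phi(x):=\varepsilon\log\int_Ge^{(x\cdot q-w^*(q))/\varepsilon}\mathrm dq.$$
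The function $\Phi$ is smooth, because $G$ is bounded and $w^*$ is bounded below. Let $\rho_x$ be the probability density $Z(x)^{-1}e^{-\sigma(x,\cdot)/\varepsilon}$. Its mean is $\nabla\Phi(x)$, and its covariance matrix is $\varepsilon D^2\Phi(x)$, which is positive definite. Thus $\nabla\Phi$ is injective with values in $\overline G$, and $\int_{\mathbb R^d}\det D^2\Phi\le|G|$.

We have $\rho_x\le1/Z(x)$, and Gaussians maximize entropy for a given covariance [13]. Therefore
$$\log Z(x)\le-\int\rho_x\log\rho_x\le\frac12\log\big((2\pi e\,\varepsilon)^d\det D^2\Phi(x)\big).$$
So $Z^2\le(2\pi e\,\varepsilon)^d\det D^2\Phi$, and it remains to integrate. □

### 4.3 The case of b-convex functions

We now associate a convex function with $u$. Let $\Pi$ be the projection onto $X$. Let $\psi(x):=\sum_l\psi_0(x_l)$, where $\psi_0$ is the $C^1$ function equal to $t^2$ on $[-2,2]$ and affine on each of the two remaining half-lines. For $f:X\to\mathbb R$ and $x\in\mathbb R^d$, set
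$$\widehat f(x):=f(\Pi x)+\frac\Lambda2|\Pi x|^2+2\Lambda|x-\Pi x|_1+\psi(x).$$
Suppose that $f$ is $b$-convex and finite. Then $g:=f+\frac\Lambda2|\cdot|^2$ is convex on $X$ and $2\Lambda$-Lipschitz for $|\cdot|_1$. Since $|x-x'|_1=|x-\Pi x|_1+|\Pi x-x'|_1$ for $x'\in X$, we have
$$\widehat f(x)-\psi(x)=\min_{x'\in X}\{g(x')+2\Lambda|x-x'|_1\}.$$
Hence $\widehat f-\psi$ is convex, and $\widehat f$ is $L$-Lipschitz for $|\cdot|_1$ with $L:=2\Lambda+4$.

From now on $w:=\widehat u$, so that $G\subset[-L,L]^d$. An approximate value of $u(\Pi x)$ gives a value of $w(x)$ with the same error.

**Lemma 4.3.** *Let $x\in X$, $y\in Y$ and $\varepsilon\in(0,1]$.*

1. *$\|z\|_{x,\varepsilon}\ge2|z|/\sqrt\varepsilon$ for all $z$.*
2. *The vector $q:=\partial_xb(x,y)+(\Lambda+2)x$ satisfies $\sigma(x,q)\le S(x,y)$.*
3. *If $x'\in X$ and $t:=\|x'-x\|_{x,\varepsilon}\le1$, then $S(x',y)\le S(x,y)+2t\max(S(x,y),\varepsilon)$.*

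*Proof.* Let $q_0\in\partial w(x)$. Since $w-\psi$ is convex, $w(x+z)-w(x)-q_0\cdot z$ is at least $|z|^2$ for $|z|\le1$. By convexity it is at least $|z|$ for $|z|\ge1$. So $D_\varepsilon(x)$ contains the ball of center $q_0$ and radius $\sqrt\varepsilon$, which proves 1.

Let $F:=\widehat f$ with $f:=b(\cdot,y)-v(y)$. Then $F\le w$ on $\mathbb R^d$, and $w-F=S(\cdot,y)$ on $X$. Moreover $q\in\partial F(x)$, because the partial derivatives of $f+\frac\Lambda2|\cdot|^2$ are bounded by $2\Lambda$. For every $x'\in\mathbb R^d$ we thus have
$$w(x')\ge F(x')\ge w(x)-S(x,y)+q\cdot(x'-x),$$
which gives 2. For $x'\in X$, the second inequality reads
$$S(x',y)\le S(x,y)+\sigma(x',q)-\sigma(x,q).$$
Statement 3 then follows from 2 and Lemma 4.1. □

## 5 Adapted discretization

Everything in this section is stated for $u$ on $X$. It applies equally to $v$ on $Y$, with the same function $S$.

### 5.1 A discrete family of cells

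Let $\mathcal T$ be the set of matrices $U\Delta$, where $U$ is upper triangular with integer entries and unit diagonal, and $\Delta$ is diagonal with entries in $\{2^n:n\in\mathbb Z\}$. A *cell* is a pair $Q=(T,\nu)\in\mathcal T\times\mathbb Z^d$. We identify it with the parallelepiped $\{x:\ Tx-\nu\in[0,1]^d\}$ and call $T_Q:=T$ its *shape*.

**Lemma 5.1.**

1. *There is $\gamma=\gamma(d)$ such that, for any invertible matrix $M$, one can compute $T\in\mathcal T$ with $|Mz|_\infty\le|Tz|_\infty\le\gamma|Mz|_\infty$ for all $z$. This takes $O(\log(2+\|M\|+\|M^{-1}\|))$ operations.*
2. *Given $T\in\mathcal T$ and $R\ge1$, at most $C(d,R)$ matrices $T'\in\mathcal T$ satisfy $R^{-1}|Tz|_\infty\le|T'z|_\infty\le R|Tz|_\infty$ for all $z$.*

*Proof.* By Gaussian elimination, write $M^\top M=V^\top EV$ with $V$ unit upper triangular and $E$ positive diagonal. Choose a diagonal matrix $\Delta$ of powers of two with $E\le\Delta^2<4E$. Then $|Mz|\le|\Delta Vz|\le2|Mz|$.

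Integer column operations give $\Delta V\Delta^{-1}=V_0U$, where $U$ is as in the definition of $\mathcal T$ and $V_0$ is unit upper triangular with entries in $[-1,1]$. The norms of $V_0$ and $V_0^{-1}$ are bounded in terms of $d$. So $|U\Delta z|=|V_0^{-1}\Delta Vz|$ is comparable to $|Mz|$, and multiplying $\Delta$ by a fixed power of two gives $T$. We have used $O(1)$ roundings of numbers of size polynomial in $\|M\|+\|M^{-1}\|$, and these are done by doubling and bisection.

For 2, consider $T'T^{-1}=U'\Delta'\Delta^{-1}U^{-1}$. Its entries are bounded by $R$. Its diagonal is $\Delta'\Delta^{-1}$ and consists of powers of two not smaller than $1/R$. All its entries therefore lie in $2^{-\lceil\log_2R\rceil}\mathbb Z\cap[-R,R]$. □

### 5.2 Meshes

We fix the following constants:
$$\delta:=\frac1{50},\qquad\beta:=\frac{96d}\delta,\qquad n_0:=\Big\lceil\log_2\frac{2Ld}\delta\Big\rceil,\qquad c_0:=\min\Big(2^{1-n_0},\frac1{4\gamma\beta}\Big).$$
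Set $h_k:=2^{-k}$ and $\varepsilon_k:=h_k^2$. A *mesh of level $k$* for $u$ is a finite set $\mathcal Q$ of distinct cells covering $X$, each with an *anchor* $x_Q\in Q\cap X$, such that
$$c_0|T_Qz|_\infty\le\|z\|_{x_Q,\varepsilon_k}\le\delta|T_Qz|_\infty,\qquad\forall z\in\mathbb R^d.\tag{5.1}$$
Cells may overlap. For $x\in X$ we have $2|z|\le\|z\|_{x,1}\le2Ld|z|_\infty$. Hence the subdivision of $X$ into cubes of side $2^{-n_0}$, anchored at their centers, is a mesh of level $0$.

**Proposition 5.2.** *Let $\mathcal Q$ be a mesh of level $k$, and write $h=h_k$, $\varepsilon=\varepsilon_k$.*

1. *If $Q\in\mathcal Q$ and $|T_Qz|_\infty\le1$, then $|z|\le h$. Moreover, for $x,x'\in Q\cap X$ and $y\in Y$,*
$$|S(x',y)-S(x,y)|\le4\delta\max(S(x,y),\varepsilon).\tag{5.2}$$
*The same inequality holds with $s_j$ in place of $S(\cdot,y)$.*

2. *One has*
$$\sum_{Q\in\mathcal Q}h^d|\det T_Q|\le Ch^{-d},\tag{5.3}$$
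*and each term is bounded below by a positive constant. In particular $\#\mathcal Q\le Ch^{-d}$.*

*Proof.* The bound $|z|\le h$ follows from (5.1) and Lemma 4.3. It implies the lower bound on $h^d|\det T_Q|$.

For $x\in Q$ we have $\|x-x_Q\|_{x_Q,\varepsilon}\le\delta$. Lemma 4.1 therefore gives
$$\frac{c_0}2|T_Qz|_\infty\le\|z\|_{x,\varepsilon}\le2\delta|T_Qz|_\infty,\qquad\forall x\in Q.\tag{5.4}$$
Thus $\|x'-x\|_{x,\varepsilon}\le2\delta$ for $x,x'\in Q$. Applying Lemma 4.3 to $(x,x')$ and to $(x',x)$ yields (5.2). Adding a nonnegative constant to $S(\cdot,y_j)$ preserves (5.2), whence the statement for $s_j$.

By (5.4), the shapes of all the cells containing a given point of $\mathbb R^d$ define comparable norms. By Lemma 5.1 there are $O(1)$ such shapes, and at most $2^d$ cells of each shape contain the point. So the cells have bounded overlap.

The support function of $\varepsilon^{-1}(D_\varepsilon(x)-D_\varepsilon(x))$ is $\|\cdot\|_{x,\varepsilon}$. For $x\in Q$, (5.4) shows that this body contains the image of the unit ball of $|\cdot|_1$ under $\frac{c_0}2T_Q^\top$. The Rogers–Shephard inequality [24], $|D-D|\le\binom{2d}d|D|$ for convex bodies $D$, then gives
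$$|D_\varepsilon(x)|\ge c\,\varepsilon^d|\det T_Q|,\qquad\forall x\in Q.$$
Since $|Q|=|\det T_Q|^{-1}$, the bounded overlap and Lemma 4.2 imply
$$\sum_Q\varepsilon^{2d}|\det T_Q|\le C\sum_Q\int_Q|D_\varepsilon(x)|^2\mathrm dx\le C\varepsilon^d.$$
This is (5.3). □

### 5.3 Refinement

**Proposition 5.3.** *Given a mesh $\mathcal Q_k$ of level $k$, one can construct a mesh $\mathcal Q_{k+1}$ of level $k+1$ using $O(h_k^{-d})$ evaluations of $u$ with error at most $\varepsilon_k$, and $O((k+1)h_k^{-d})$ other operations. Each $Q\in\mathcal Q_k$ is linked to $O(1)$ cells of $\mathcal Q_{k+1}$, its children, which cover $Q\cap X$. Each cell of $\mathcal Q_{k+1}$ is linked to a cell of $\mathcal Q_k$, its parent, which contains its anchor.*

*Proof.* Fix $Q\in\mathcal Q_k$, and write $x=x_Q$, $T=T_Q$, $\varepsilon=\varepsilon_k$ and $\|\cdot\|=\|\cdot\|_{x,\varepsilon}$. We first estimate this norm, with constants that do not depend on $c_0$. This is what prevents errors from accumulating over the levels.

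For each of the $O(1)$ vectors $z\in T^{-1}\mathbb Z^d$ with $|Tz|_\infty\le1/c_0$, we compute $w(x+z)+w(x-z)-2w(x)$ with error at most $4\varepsilon$. We *accept* $z$ if the result is at most $6\varepsilon$. By (5.1) and Lemma 4.1, every $z\in T^{-1}\mathbb Z^d$ with $\|z\|\le1$ is tested and accepted, and every accepted $z$ satisfies $\|z\|\le12$.

Any vector with $\|z\|\le\frac12$ is a convex combination of the vertices of a lattice parallelepiped containing it. These vertices have norm at most $\frac12+\delta$, so they are accepted. In particular the accepted vectors span $\mathbb R^d$.

Choose accepted vectors $z_1,\dots,z_d$ whose determinant is largest in absolute value, and let $M$ be the inverse of the matrix with these columns. By Cramer's rule, $|Mz|_\infty\le1$ for every accepted $z$. Consequently
$$\tfrac12|Mz|_\infty\le\|z\|\le12d\,|Mz|_\infty,\qquad\forall z\in\mathbb R^d.$$

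Let $T'\in\mathcal T$ be given by Lemma 5.1 applied to $\beta M$. For $x'\in Q$, Lemma 4.1 gives $\frac12\|z\|\le\|z\|_{x',\varepsilon/4}\le8\|z\|$. Hence
$$\frac{|T'z|_\infty}{4\gamma\beta}\le\frac14|Mz|_\infty\le\|z\|_{x',\varepsilon/4}\le96d\,|Mz|_\infty\le\delta|T'z|_\infty.$$
So (5.1) holds at level $k+1$ for the shape $T'$ and any anchor in $Q$.

The children of $Q$ are the cells of shape $T'$ which meet $Q\cap X$. Since $|T'z|_\infty\le2\gamma\beta\delta|Tz|_\infty$, their indices $\nu$ lie within bounded distance of $T'x$. For each such index, a linear program of fixed size decides whether the cell meets $Q\cap X$ and, if so, provides an anchor in the intersection.

Finally, we sort the children of all the cells by $(T',\nu)$ and merge identical ones, keeping one anchor and the corresponding parent. Since $2|z|\le\|z\|\le C|z|/\varepsilon$, each rounding above costs $O(k+1)$ operations. Sorting costs $O((k+1)h_k^{-d})$. □

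By following the links to children from level $0$, we find a cell of $\mathcal Q_k$ containing any given $x\in X$ in $O(k+1)$ operations.

### 5.4 Lists of relevant products

Fix a power of two $\theta\le1$ with $\Lambda d\theta^2\le\delta$. The *small cubes* of level $k$ are the closed dyadic subcubes of $X$ or $Y$ of side $\theta h_k$. We denote by $x_A$ the center of a dyadic cube $A\subset X$, and by $y_B$ that of a dyadic cube $B\subset Y$. By (3.1), if $A$ and $B$ are small cubes of level $k$, then
$$|b(x,y)-b(x,y')-b(x',y)+b(x',y')|\le\delta\varepsilon_k,\qquad\forall x,x'\in A,\ y,y'\in B.\tag{5.5}$$

**Lemma 5.4.** *Let $\mathcal Q$ be a mesh of level $k$. Suppose that for each $Q\in\mathcal Q$ we know a point $y^\circ_Q\in Y$ with $S(x_Q,y_Q^\circ)\le4\varepsilon_k$. In $O((k+1)h_k^{-d})$ operations one can compute lists $\mathcal L_Q$ of small cubes of $Y$ such that*

1. *$\mathcal L_Q$ contains every small cube which has a point $y$ with $S(x_Q,y)\le4\varepsilon_k$;*
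2. *$\sum_Q\#\mathcal L_Q\le Ch_k^{-d}$.*

*Proof.* Write $h=h_k$ and $\varepsilon=\varepsilon_k$, and define the explicit norm
$$|q|_Q:=\frac1\varepsilon\max\{q\cdot z:\ |T_Qz|_\infty\le1\}=\frac1\varepsilon|T_Q^{-\top}q|_1.$$
Proposition 5.2 gives $|q|_Q\le|q|/h$. Say that a dyadic cube $B\subset Y$ of side $r$ *passes* if
$$|\partial_xb(x_Q,y_B)-\partial_xb(x_Q,y_Q^\circ)|_Q\le1+\Lambda d\,r/h.$$
We explore the tree of dyadic cubes from its root, subdividing only the cubes which pass. Let $\mathcal L_Q$ consist of the small cubes which are reached and pass.

Suppose that $S(x_Q,y)\le4\varepsilon$. By Lemma 4.3, $\partial_xb(x_Q,y)-\partial_xb(x_Q,y_Q^\circ)$ is a difference of two elements of $D_{4\varepsilon}(x_Q)$. By Lemma 4.1 and (5.1), its norm $|\cdot|_Q$ is at most $4\delta\le1$. The Lipschitz bound in **(H2)** then shows that every dyadic cube containing $y$ passes. This proves 1.

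Now cut $Y$ into $O(1)$ pieces of diameter at most $1/\Lambda$, and consider the passing cubes of a given side $r\ge\theta h$ whose centers lie in a given piece. By **(H2)**, the Euclidean balls of radius $r/(2\Lambda)$ around the points $\partial_xb(x_Q,y_B)$ are disjoint. They lie in a ball for $|\cdot|_Q$ of radius $C(1+r/h)$, whose volume is $C(1+r/h)^d\varepsilon^d|\det T_Q|$. The number of passing cubes of side $r$ is therefore at most
$$C\Big(\frac1r+\frac1h\Big)^d\varepsilon^d|\det T_Q|\le Ch^d|\det T_Q|.$$
There are $O(k+1)$ values of $r$, so (5.3) gives both statement 2 and the running time. □

## 6 The algorithm

We construct meshes $\mathcal Q_k$ for $u$ and $\mathcal P_k$ for $v$, for $k=0,1,\dots$ The anchors of $\mathcal P_k$ are denoted by $y_P$. At level $k$ we maintain the following data.

**(I1)** Each index $j$ is assigned to a cell of $\mathcal P_k$ containing $y_j$.

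**(I2)** Each $Q\in\mathcal Q_k$ carries an index $j(Q)$ with $s_{j(Q)}\le\varepsilon_k$ on $Q\cap X$.

**(I3)** Each $P\in\mathcal P_k$ carries $\xi_P\in X$ and $a_P\in\mathbb R$ such that, on $P\cap Y$,
$$S(\xi_P,\cdot)\le\varepsilon_k,\qquad|b(\xi_P,\cdot)-a_P-v|\le\varepsilon_k.$$

With these data, $u$ and $v$ can be evaluated anywhere with error $\varepsilon_k$ in $O(k+1)$ operations.

### 6.1 Initialization

At level $0$ there are $O(1)$ cells. Let $j(Q)$ be an exact maximizer in (1.1) at $x_Q$. Let $\xi_P$ maximize $b(\cdot,y_P)-u$ among the anchors $x_Q$, and set $a_P:=u(\xi_P)$. This and the assignment **(I1)** cost $O(m)$ operations.

By (5.2), $s_{j(Q)}\le4\delta$ on $Q\cap X$. The function $S(\cdot,y_P)$ vanishes somewhere in $X$, so (5.2) also gives $S(\xi_P,y_P)\le4\delta$. Then (5.2) for $\mathcal P_0$ gives $S(\xi_P,\cdot)\le8\delta$ on $P\cap Y$. Thus **(I2)** and **(I3)** hold.

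### 6.2 From one level to the next

Let $k\ge1$ and $\varepsilon:=\varepsilon_k$. Suppose that the data of level $k-1$, whose accuracy is $4\varepsilon$, are available. For a point of $X$ or $Y$, "its small cube" means a small cube of level $k$ containing it, chosen by a fixed rule.

*Step 1: meshes and lists.* Build $\mathcal Q_k$ and $\mathcal P_k$ by Proposition 5.3. Reassign each index $j$ to a child of its previous cell which contains $y_j$. For $Q\in\mathcal Q_k$ with parent $Q'$, set $y_Q^\circ:=y_{j(Q')}$. For $P\in\mathcal P_k$ with parent $P'$, set $x_P^\circ:=\xi_{P'}$. By **(I2)** and **(I3)** at level $k-1$,
$$S(x_Q,y_Q^\circ)\le4\varepsilon,\qquad S(x_P^\circ,y_P)\le4\varepsilon.\tag{6.1}$$
Lemma 5.4 then provides lists $\mathcal L_Q$ of small cubes of $Y$ and lists $\mathcal L_P$ of small cubes of $X$.

*Step 2: one product per cell.* For each $P\in\mathcal P_k$ to which some index is assigned, let $i(P)$ maximize $b(x_P^\circ,y_j)-p_j$ among these indices.

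*Step 3: update of $u$.* For each such $P$ and each $A\in\mathcal L_P$, file $i(P)$ under the key $(A,B)$, where $B$ is the small cube of $y_{i(P)}$. Under each key, keep only an index maximizing $b(x_A,y_j)-p_j$.

Then, for each $Q\in\mathcal Q_k$, let $A$ be the small cube of $x_Q$. Let $j(Q)$ maximize $b(x_Q,y_j)-p_j$ among the indices kept under the keys $(A,B)$ with $B\in\mathcal L_Q$. Call $\tilde u_Q$ the value of this maximum.

*Step 4: update of $v$.* In a second table, for each $Q\in\mathcal Q_k$ and each $B\in\mathcal L_Q$, file $Q$ under the key $(A,B)$, where $A$ is the small cube of $x_Q$. Under each key, keep only a cell maximizing $b(x_Q,y_B)-\tilde u_Q$.

Then, for each $P\in\mathcal P_k$, let $B$ be the small cube of $y_P$. Choose $Q$ maximizing $b(x_Q,y_P)-\tilde u_Q$ among the cells kept under the keys $(A,B)$ with $A\in\mathcal L_P$. Set $(\xi_P,a_P):=(x_Q,\tilde u_Q)$.

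Step 2 is what allows arbitrary menus. The next lemma shows that it loses little, however many products fall in one cell.

**Lemma 6.1.** *Let $x\in X$, let $j$ be a maximizer in (1.1) at $x$, and let $P\in\mathcal P_k$ be the cell to which $j$ is assigned. Then $S(x,\cdot)\le4\delta\varepsilon$ on $P\cap Y$, and $s_{i(P)}(x)\le36\delta\varepsilon$.*

*Proof.* Since $S(x,y_j)=0$, the first claim follows from (5.2) for the mesh $\mathcal P_k$. Write $i=i(P)$ and $x^\circ=x_P^\circ$. By (6.1) and (5.2), $S(x^\circ,\cdot)$ stays within $16\delta\varepsilon$ of $S(x^\circ,y_P)$ on $P\cap Y$. The choice of $i$ gives $p_i-p_j\le b(x^\circ,y_i)-b(x^\circ,y_j)$. Therefore
$$\begin{aligned}
s_i(x)&=b(x,y_j)-b(x,y_i)+p_i-p_j\\
&\le b(x,y_j)-b(x,y_i)+b(x^\circ,y_i)-b(x^\circ,y_j)\\
&=\big[S(x,y_i)-S(x,y_j)\big]+\big[S(x^\circ,y_j)-S(x^\circ,y_i)\big]\le4\delta\varepsilon+32\delta\varepsilon.\qquad\square
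\end{aligned}$$

**Proposition 6.2.** *Steps 1 to 4 are well defined. They produce data satisfying **(I1)**–**(I3)** at level $k$, in $O(m+k\,2^{kd})$ operations.*

*Proof.* Property **(I1)** is ensured by Step 1.

To prove **(I2)**, fix $Q\in\mathcal Q_k$ and apply Lemma 6.1 with $x=x_Q$. It provides a cell $P$ and an index $i=i(P)$ with $s_i(x_Q)\le36\delta\varepsilon$. Let $A$ be the small cube of $x_Q$ and $B$ that of $y_i$. Both $S(x_Q,y_P)$ and $S(x_Q,y_i)$ are at most $4\delta\varepsilon$, so $A\in\mathcal L_P$ and $B\in\mathcal L_Q$. Hence $i$ is filed under $(A,B)$, and this key is examined when $j(Q)$ is chosen.

The index kept under this key is at least as good as $i$ at $x_A$. By (5.5), it loses at most $\delta\varepsilon$ against $i$ at $x_Q$. Thus
$$0\le u(x_Q)-\tilde u_Q=s_{j(Q)}(x_Q)\le37\delta\varepsilon.\tag{6.2}$$
By Proposition 5.2, $s_{j(Q)}\le41\delta\varepsilon\le\varepsilon$ on $Q\cap X$.

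To prove **(I3)**, fix $P\in\mathcal P_k$. Choose $x\in X$ with $S(x,y_P)=0$, and a cell $Q\in\mathcal Q_k$ containing $x$. By (5.2), $S(x_Q,y_P)\le4\delta\varepsilon$. So the small cube $A$ of $x_Q$ belongs to $\mathcal L_P$, and the small cube $B$ of $y_P$ belongs to $\mathcal L_Q$. Hence $Q$ is filed under $(A,B)$, and this key is examined for $P$. Moreover
$$b(x_Q,y_P)-\tilde u_Q\ge b(x_Q,y_P)-u(x_Q)\ge v(y_P)-4\delta\varepsilon.$$
Using (5.5) as before, we obtain $b(\xi_P,y_P)-a_P\ge v(y_P)-5\delta\varepsilon$.

By (6.2), $0\le u(\xi_P)-a_P\le37\delta\varepsilon$, so that $S(\xi_P,y_P)\le42\delta\varepsilon$. By (5.2) for $\mathcal P_k$, it follows that $S(\xi_P,\cdot)\le46\delta\varepsilon\le\varepsilon$ on $P\cap Y$. Finally,
$$b(\xi_P,\cdot)-a_P-v=\big(u(\xi_P)-a_P\big)-S(\xi_P,\cdot)$$
lies in $[-46\delta\varepsilon,37\delta\varepsilon]$ on $P\cap Y$. This proves **(I3)**.

It remains to count operations. The refinement uses $O(2^{kd})$ evaluations of $u$ and $v$ at level $k-1$, each costing $O(k)$. The remainder of the refinement and the lists cost $O(k2^{kd})$. Each index $j$ costs $O(1)$ in Steps 1 and 2. By Proposition 5.2 and Lemma 5.4, Steps 3 and 4 involve $O(2^{kd})$ insertions, searches and determinations of a small cube. Each of these costs $O(k)$, using balanced search trees and bisection. □

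### 6.3 Proofs of the main results

*Proof of Theorem 3.1.* Let $K$ be the smallest integer with $4^{-K}\le\varepsilon$, and run the algorithm up to level $K$. By Proposition 6.2, the cost is $O(mK+K2^{Kd})$, which is the announced bound. We keep the meshes, their links and the data **(I2)**, **(I3)** of level $K$. Their size is $O(\sum_{k\le K}2^{kd})=O(\varepsilon^{-d/2})$.

Given $x$, we find $Q\in\mathcal Q_K$ containing it and return $j(Q)$. Given $y$, we find $P\in\mathcal P_K$ containing it and return $b(\xi_P,y)-a_P$. □

*Proof of Theorem 3.2.* We may assume $h\le\frac12$. Run the algorithm up to the level $k\ge1$ such that $h\le h_k<2h$. Assign each $x_i$ to a cell of $\mathcal Q_k$ containing it, and each $y_j$ to its small cube. All this costs $O(N\log N)$.

Suppose that $x_i$ is assigned to $Q$ and that $s_j(x_i)\le h^2$. Then (5.2) gives $S(x_Q,y_j)\le(1+4\delta)\varepsilon_k$, so the small cube of $y_j$ belongs to $\mathcal L_Q$. It is therefore enough to evaluate $b(x_i,y_j)-p_j$ for the products lying in the cubes of $\mathcal L_Q$.

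Cells and small cubes have diameter $O(h)$, so each contains $O(\kappa)$ of the given points. The number of pairs examined is thus $O(\kappa^2\sum_Q\#\mathcal L_Q)=O(\kappa^2N)$. □

## 7 Applications

### 7.1 Checking the constraints

**Corollary 7.1.** *Assume **(H1)** and **(H2)**. Let $(x_i,y_i,u_i)_{i\le N}$ be any family in $X\times Y\times\mathbb R$, with $N\ge2^d$, and let $h:=N^{-1/d}$. In $O(N\log N)$ operations, one can find for every $i$ an index $j$ such that $e_{ij}\ge\max_le_{il}-h^2$.*

*If none of these $N$ constraints is violated, then all the constraints (2.1) hold up to $h^2$, and there is a $b$-convex function $u$ with $u_i\le u(x_i)\le u_i+h^2$ for all $i$.*

*Proof.* Apply Theorem 3.1 to the menu of section 2.1, with $\varepsilon=h^2$. For the last statement, recall that $u(x_i)-u_i=\max_le_{il}\ge e_{ii}=0$. □

### 7.2 b-convex envelopes

Our assumptions are symmetric in $x$ and $y$. Theorem 3.1 therefore gives the $b$-convex envelope of arbitrary scattered data on $X$. For the envelope of a function, it has the following consequence.

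**Corollary 7.2.** *Assume **(H1)** and **(H2)**, and let $u_0:X\to\mathbb R$ be continuous with $u_0-\frac\Lambda2|\cdot|^2$ concave. Suppose that $u_0$ is given at the $N$ nodes of the grid $\{0,h,\dots,1\}^d$, with $h\le\frac12$. After $O(N\log N)$ operations, the largest $b$-convex function below $u_0$ can be evaluated at any point of $X$, with error at most $(\Lambda d+1)h^2$, in $O(\log N)$ operations.*

*Proof.* Fix $y$ and let $g:=b(\cdot,y)-u_0$, so that $g+\Lambda|\cdot|^2$ is convex. Write $x\in X$ as a convex combination $\sum_it_ix_i$ of the vertices of a grid cube. Then
$$g(x)\le\sum_it_ig(x_i)+\Lambda\sum_it_i|x_i-x|^2\le\max_ig(x_i)+\Lambda dh^2.$$
The transforms of $u_0$ and of its restriction to the grid thus differ by at most $\Lambda dh^2$. So do the corresponding envelopes. We conclude by Theorem 3.1, with the variables exchanged and $\varepsilon=h^2$. □

Unlike the variational approach of [10], this requires neither convexity of the set of $b$-convex functions, nor a regularization, nor prior knowledge of the envelope on $\partial X$. For the scalar product, a different approach, based on an obstacle problem, is due to Oberman [22].

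### 7.3 The case of the scalar product

An *$\varepsilon$-kernel* of a finite set $E\subset\mathbb R^D$ is a subset whose width in every direction is at least $1-\varepsilon$ times that of $E$. Kernels with $O(\varepsilon^{-(D-1)/2})$ points always exist, and this size is optimal in the worst case [2]. For $n$ points, the construction of [6] takes $O(n\log\frac1\varepsilon+\varepsilon^{-(D-1)/2-\alpha})$ operations, for any $\alpha>0$. We can remove the second term.

**Corollary 7.3.** *For fixed $D\ge2$ and for $\varepsilon\in(0,\frac12]$, an $\varepsilon$-kernel of size $O(\varepsilon^{-(D-1)/2})$ of any $n$ points of $\mathbb R^D$ can be computed in $O(n\log\frac1\varepsilon)$ operations.*

*Proof.* If $n\le\varepsilon^{-(D-1)/2}$, return $E$. Otherwise, passing to the affine hull if necessary, we may assume that $E$ is full-dimensional. By [2], one can compute in $O(n)$ operations an affine bijection after which the convex hull of $E$ lies in $[-1,1]^D$ and contains a cube of side $c=c(D)\in(0,1]$. Kernels are invariant under such maps.

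Every direction is represented by a vector $\zeta$ with $|\zeta|_\infty=1$, and then $\max_E\zeta\cdot y-\min_E\zeta\cdot y\ge c$. On each of the $2D$ faces of $[-1,1]^D$, the function $\zeta\mapsto\max_{E}\zeta\cdot y$ has the form (1.1), with $b$ the scalar product in dimension $D-1$. Apply Theorem 3.1 on each face with accuracy $c\varepsilon/2$. The union of the $2D$ sets of indices is the desired kernel. □

## 8 Lower bounds

When $b$ is the scalar product, our algorithm can be written as an algebraic computation tree. We use the theorem of Ben-Or [7]: if such a tree of depth $t$ decides membership in $W\subset\mathbb R^m$, and $W$ has $\mathcal N$ connected components, then $t\ge c\log\mathcal N-Cm$, with absolute constants $c,C>0$. For related bounds in geometry, see [18], [19].

**Proposition 8.1.** *Let $b(x,y)=x\cdot y$, let $\varepsilon$ be small enough, and let $m\ge\varepsilon^{-d/2}$. There are $m$ points of $X$ such that any algebraic computation tree which evaluates (1.1) at these points with error $\varepsilon$, for every menu of size $m$, has depth at least $c\,m\log\frac1\varepsilon$.*

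*Proof.* Let $n:=\lfloor1/(5\sqrt\varepsilon)\rfloor\le m$ and $\tau_l:=(l-\frac12)/n$ for $l=1,\dots,n$. Take $m$ points which include the $\tau_le_1$. Given $t\in[0,1]^m$, consider the menu $y_j=t_je_1$, $p_j=t_j^2/2$. Then
$$\tfrac12\tau_l^2-u(\tau_le_1)=\min_j\tfrac12(\tau_l-t_j)^2.$$
Let $W$ be the set of $t\in[0,1]^m$ for which the computed value of the left-hand side exceeds $\varepsilon$ for every $l$. Membership in $W$ is decided with $O(m)$ additional operations.

Since $1/(8n^2)>2\varepsilon$, the set $W$ contains $\{0,\frac1n,\dots,1\}^m$. It does not meet any hyperplane $\{t_j=\tau_l\}$. So it has at least $(n+1)^m$ connected components, and Ben-Or's theorem applies. □

The next result shows that the twist condition, and the spreading condition in Theorem 3.2, cannot be omitted.

**Proposition 8.2.** *Let $N=n^d$ and $h=1/n$. Consider deterministic algorithms which access $b$ only through pointwise evaluations of $b$ and $\nabla b$. For a suitable $\Lambda=\Lambda(d)$, the following hold.*

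1. *If the lower bounds in **(H2)** are dropped, computing the $u(x_i)$ with error less than $h^2/2$ requires $N^2$ evaluations, even when the $x_i$ and the $y_j$ form regular grids.*
2. *If $d\ge2$ and **(H1)**, **(H2)** hold, computing the $u(x_i)$ exactly for an arbitrary menu of size $N$ requires $N^{2-1/d}$ evaluations, even when the $x_i$ form a regular grid.*

*Proof.* In both cases we take $p_j=0$.

For 1, let the $x_i$ and $y_j$ be the centers of the grid cubes of side $h$. Fix $\varphi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\varphi(0)=1$. The $N^2$ functions
$$b_{ij}(x,y):=h^2\varphi\Big(\frac{x-x_i}h\Big)\varphi\Big(\frac{y-y_j}h\Big)$$
have disjoint supports and are uniformly bounded in $C^2$. An algorithm which makes fewer than $N^2$ evaluations on $b=0$ cannot distinguish it from some $b_{ij}$. The corresponding values of $u(x_i)$ are $0$ and $h^2$.

For 2, take $b=x\cdot y$, the grid $\{0,h,\dots,1-h\}^d$, and $y_j=(j/N)e_1$. At each of the $N^{1-1/d}$ nodes whose first coordinate vanishes, all $N$ products are optimal. Suppose that one of these pairs $(x_i,y_j)$ is not evaluated. Add to $b$ a smooth function which is positive at this pair, vanishes near all the evaluated points, and is small in $C^2$. Then **(H1)** and **(H2)** still hold and the output is unchanged, but $u(x_i)$ has increased. □
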